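# A TRICHOTOMY FOR SETS OF PROPER EFFICIENT POINTS IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a separable Banach space of dimension at least two be ordered by a nontrivial closed pointed convex cone. Depending on the cone, the Borwein proper efficient points of a continuous map on a compact metric space form an $F_\sigma$ set, an $F_{\sigma\delta}$ set or a coanalytic set. Smooth problems in one variable attain each bound. In the third case, which includes the usual order on $L_2[0,1]$, no Borel family of continuous real maximizations characterizes properness.

**1. Introduction.** Let $Y$ be a separable real Banach space of dimension at least two, ordered by a closed convex cone $S\ne\{0\}$ with $S\cap-S=\{0\}$. Given a nonempty compact metric space $A$ and a continuous $f:A\to Y$, consider

$$\max f(x)\quad\text{subject to }x\in A.\qquad\text{(VMP)}$$

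Borwein [2] defined proper efficiency by a tangent cone condition. For concave problems and suitable cones, he proved that the proper points are exactly the solutions of the real problems $\max\lambda f(x)$ with $\lambda$ strictly positive.

Much later work removes concavity by using larger cones or nonlinear functions in place of $\lambda$. Henig [7] treated finite dimensions, and Dauer and Gallagher [4] cones with compact bases. Jahn [8] used norms and Zaffaroni [15] the oriented distance. Kasimbeyli [10], followed by [5], [6], used a linear functional plus a multiple of the norm. In infinite dimensions the resulting characterizations carry compactness, weak closedness or separation hypotheses.

This paper determines how far such characterizations can go, by finding which sets occur as sets of proper points. Cones fall into three kinds, represented by the positive cones of $R^n$, $\ell_2$ and $L_2[0,1]$. The proper points form an $F_\sigma$, an $F_{\sigma\delta}$ or a coanalytic set, respectively (Theorem 1). Conversely, for each cone, every subset of a fixed Cantor set that these bounds allow is the set of improper points of a $C^\infty$ problem on $[0,1]$ in which all points are efficient (Theorem 2).

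For cones of the third kind this excludes every Borel family of upper semicontinuous real problems, whatever its form (Theorem 3). Concave problems have Borel sets of proper points for all cones in $Y$ exactly when $Y$ is reflexive (Theorem 4).

The closest precedents known to me concern extreme and exposed points [9] and norm-attaining functionals [11]. Theorem 2 combines a geometric construction with the scheme behind Hurewicz's theorem [12, §21.F]. Theorem 3 parallels Christensen's theorem [3] that the compact subsets of a separable metrizable space form an analytic space only when the space is Polish.

**2. Preliminaries.** The assumptions on $Y,S,A,f$ made above hold throughout. Standard facts about Borel and analytic sets may be found in [12].

DEFINITION 1. A point $\bar x\in A$ is *efficient* if no $f(x)-f(\bar x)$ belongs to $S\setminus\{0\}$. It is *proper* [2] if it is efficient and

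$$T(f(A)-S,f(\bar x))\cap S=\{0\}.$$

Here $T(E,y)$ is the closed cone of limits $\lim t_n(e_n-y)$ with $t_n\ge0$, $e_n\in E$, $e_n\to y$. The set of proper points is denoted $\Pr(f)$, and all other points are called *improper*.

Put

$$W(\bar x)=\operatorname{cl}\{t(f(x)-f(\bar x))-s\mid t\ge0,\ x\in A,\ s\in S\}.$$

The first proposition is the familiar observation that compactness makes Definition 1 agree with Benson's [1].

PROPOSITION 1. *The point $\bar x$ is proper if and only if $W(\bar x)\cap S=\{0\}$.*

*Proof.* The set $W(\bar x)$ contains the tangent cone and every $f(x)-f(\bar x)$, so the condition is sufficient.

Now let $\bar x$ be efficient, and suppose $t_n(f(x_n)-f(\bar x))-s_n\to h\in S\setminus\{0\}$. If $(t_n)$ had a bounded subsequence, compactness would give $t\ge0$ and $x\in A$ with $t(f(x)-f(\bar x))\in h+S\subset S\setminus\{0\}$. This contradicts efficiency. Hence $t_n\to\infty$ and $f(x_n)-s_n/t_n\to f(\bar x)$, so $h$ is a tangent vector. □

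Let $S^+$ be the dual cone, and give $\Lambda=\{\lambda\in S^+\mid\|\lambda\|\le1\}$ the weak\* topology. Fix a sequence $(y_n)_{n\ge1}$ dense in the unit ball of $Y$. The metric

$$\rho(\lambda,\mu)=\Big(\sum_n2^{-n}(\lambda(y_n)-\mu(y_n))^2\Big)^{1/2}$$

identifies $\Lambda$ affinely with a compact convex subset of a Hilbert space. Evaluation is jointly continuous on $\Lambda\times Y$.

Write $\Lambda^\#$ for the set of *strictly positive* members of $\Lambda$, those positive on $S\setminus\{0\}$, and put $N=\Lambda\setminus\Lambda^\#$. If $(\lambda_n)_{n\ge1}$ is dense in $\Lambda$, then $\sum2^{-n}\lambda_n\in\Lambda^\#$, because $S$ is closed and pointed. Taking convex combinations with this functional shows that $\Lambda^\#$ is dense in $\Lambda$. The set $N$ is the projection of the closed set

$$\Omega=\{(\lambda,h)\in\Lambda\times S\mid\|h\|=1,\ \lambda(h)=0\}.$$

The cone $S$ has a *compact base* exactly when its unit vectors form a norm compact set.

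PROPOSITION 2. *The set $N$ has a nonzero member. It is compact if and only if $S$ has a compact base.*

*Proof.* Since $Y\setminus\{0\}$ is connected, $S$ has a nonzero boundary point. Support points are dense in the boundary by the Bishop–Phelps theorem [13, §3]. A functional supporting $S$ at a nonzero point gives a nonzero member of $N$.

If $S$ has a compact base, then $\Omega$ is compact and so is $N$. Otherwise, fix $\lambda_0\in\Lambda^\#$. The closed convex set $B=\{s\in S\mid\lambda_0(s)=1\}$ is not compact.

Suppose $B$ is unbounded. For $0<\varepsilon<1$ there is then a unit vector $s\in S$ with $\lambda_0(s)\le\varepsilon^2$. The Brøndsted–Rockafellar theorem [13, §3], applied to the indicator function of $S$, gives $\lambda\in S^+$ and $s'\in S$ with

$$\lambda(s')=0,\qquad\|\lambda-\lambda_0\|\le\varepsilon,\qquad\|s'-s\|\le\varepsilon.$$

In particular $s'\ne0$.

Suppose $B$ is bounded. As it is not totally bounded, there is $\delta>0$ such that, for each $n$, some point of $B$ is farther than $\delta$ from $\operatorname{span}\{y_1,\dots,y_n\}$. The Hahn–Banach theorem gives a bounded weak\* null sequence $(g_n)$ with $m_n=\sup_Bg_n>\delta$. By the Bishop–Phelps theorem we may assume that these suprema are attained. Then $\lambda_0-g_n/m_n$ belongs to $S^+$ and vanishes at a point of $B$.

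In both cases $\lambda_0$ is the weak\* limit of a bounded sequence in $S^+$ with no strictly positive term. Rescaling shows that $N$ is not closed. □

**3. Three kinds of cones.** A functional in $N$ ignores some direction of improvement. What matters below is how such functionals accumulate at strictly positive ones.

DEFINITION 2. The cone $S$ is of the *first kind* if $N$ is compact, that is, if $S$ has a compact base. It is of the *second kind* if $N$ is $\sigma$-compact but not compact, and of the *third kind* if $N$ is not $\sigma$-compact.

*Example 1.* Finite-dimensional cones are of the first kind. The positive cones of $c_0$, $\ell_p$ $(1\le p<\infty)$ and $C[0,1]$ are of the second kind. They have no compact base, and

$$N=\bigcup_n\{\lambda\in\Lambda\mid\lambda(e_n)=0\}.$$

Here the $e_n$ are the coordinate vectors or, in $C[0,1]$, tent functions on the rational intervals.

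*Example 2.* Let $Y=R\oplus X$ with $X$ reflexive and infinite-dimensional, and let $S=\{(t,x)\mid t\ge\|x\|\}$. This cone has a weakly compact base and satisfies the hypotheses of [2, Theorem 2]. For $\|g\|\le1$, the functional $(t,x)\mapsto t-g(x)$ fails to be strictly positive exactly when $\|g\|=1$. In the weak\* compact dual ball, the sphere is a dense $G_\delta$ with dense complement. By Baire's theorem it is not $\sigma$-compact, so $S$ is of the third kind.

*Example 3.* The positive cone of $L_p[0,1]$, $1\le p<\infty$, is also of the third kind. The extreme points of the compact set $K=\{g\mid0\le g\le1\}\subset\Lambda$ are the indicator functions, and they form a dense $G_\delta$ in $K$. All but one of them lie in $N$, while $K\setminus N$ is dense in $K$. Baire's theorem applies again.

**4. Separation and upper bounds.** Let $\mathcal K$ be the space of nonempty compact convex subsets of $\Lambda$. It is compact in the Hausdorff metric. The next proposition is a continuous version of the averaging used in the Kreps–Yan theorem (see [14]).

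PROPOSITION 3. *There is a continuous map $c:\mathcal K\to\Lambda$ with $c(K)\in K$ and the following property. If $c(K)$ vanishes at $s\in S$, then every member of $K$ vanishes at $s$.*

*Proof.* Let $\pi_K(\lambda)$ be the $\rho$-nearest point to $\lambda$ in $K$. By uniqueness and compactness it is continuous in $(K,\lambda)$. With $(\lambda_n)$ dense in $\Lambda$, put $c(K)=\sum2^{-n}\pi_K(\lambda_n)$. The points $\pi_K(\lambda_n)$ are dense in $K$ and nonnegative on $S$, which gives the last assertion. □

For a nonempty compact $Q\subset\Lambda$, define

$$\varphi_Q(y)=\min_{\lambda\in Q}\lambda(y),\qquad F(Q)=\{\bar x\in A\mid\varphi_Q(f(x)-f(\bar x))\le0\ \ \forall x\in A\},$$

and put $F(\varnothing)=\varnothing$. The function $\varphi_Q$ is continuous, superadditive, positively homogeneous and monotone with respect to $S$. Thus $F(Q)$ is closed and increases with $Q$, and

$$\bar x\in F(Q)\quad\Longrightarrow\quad\varphi_Q\le0\text{ on }W(\bar x).\tag{1}$$

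We shall use the following separation statement of Henig's type.

PROPOSITION 4. *The following are equivalent:*

(a) *$\bar x$ is proper;*

(b) *$\bar x\in F(Q)$ for some compact $Q\subset\Lambda^\#$;*

(c) *$\bar x$ maximizes $\varphi_Q(f(x)-z)$ over $A$ for some nonempty compact $Q\subset\Lambda^\#$ and some $z\in f(A)$.*

*Proof.* For $d\in Y$ let $\Lambda(d)=\{\lambda\in\Lambda\mid\lambda(d)\le0\}\in\mathcal K$. By the Hahn–Banach theorem,

$$\operatorname{dist}(h,R_+d-S)=\max_{\lambda\in\Lambda(d)}\lambda(h).$$

Assume (a), and let $\mathcal C$ be the closure in $\mathcal K$ of $\{\Lambda(f(x)-f(\bar x))\mid x\in A\}$. For $h\in S\setminus\{0\}$ and $K\in\mathcal C$, Proposition 1 and continuity give

$$\max_{\lambda\in K}\lambda(h)\ge\operatorname{dist}(h,W(\bar x))>0.$$

Hence $Q=c(\mathcal C)$ is a compact subset of $\Lambda^\#$. It meets each $\Lambda(f(x)-f(\bar x))$, which proves (b).

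If (b) holds, then $\varphi_Q>0$ on $S\setminus\{0\}$, and (a) follows from (1). Also (b) gives (c) with $z=f(\bar x)$. Finally, (c) gives (b) by superadditivity. □

THEOREM 1. *The set $\Pr(f)$ is always coanalytic. It is an $F_\sigma$ if $S$ is of the first kind, and an $F_{\sigma\delta}$ if $S$ is of the second kind.*

*Proof.* For each $m$, the condition $\operatorname{dist}(h,W(\bar x))<1/m$ is open in $(\bar x,h)$. So the pairs with $h\in W(\bar x)\cap S$ and $\|h\|=1$ form a $G_\delta$ in $A\times Y$. Its projection is $A\setminus\Pr(f)$, which is therefore analytic.

If $N$ is compact, put

$$Q_m=\{\lambda\in\Lambda\mid\rho(\lambda,N)\ge1/m\}.\tag{2}$$

Every compact subset of $\Lambda^\#$ lies in some $Q_m$. Hence $\Pr(f)=\bigcup_mF(Q_m)$.

Now suppose that $N$ is the increasing union of nonempty compact sets $N_j$, $j\ge1$. The sets

$$M_j=\{\lambda\in\Lambda\mid j\mu-\lambda\in S^+\text{ for some }\mu\in N_j\}$$

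are again compact subsets of $N$.

For $h\in S\setminus\{0\}$, the compact convex set $K_h=\{\lambda\in\Lambda\mid\lambda(h)=0\}$ lies in a single $M_j$. Indeed, by Baire's theorem some $N_i$ contains a relative neighborhood in $K_h$ of a point $\lambda_0$. For large $j$ and all $\lambda\in K_h$, the functional $\mu=(1-1/j)\lambda_0+\lambda/j$ then belongs to $N_j$, and $j\mu-\lambda\in S^+$.

Put $Q_{jm}=\{\lambda\in\Lambda\mid\rho(\lambda,M_j)\ge1/m\}$. We claim that

$$\Pr(f)=\bigcap_j\bigcup_mF(Q_{jm}).$$

For each $j$, a compact subset of $\Lambda^\#$ lies in some $Q_{jm}$. So every proper point belongs to the right side. If $\bar x$ is improper, take $h\ne0$ in $W(\bar x)\cap S$ and $j$ with $K_h\subset M_j$. For every $m$, all members of $Q_{jm}$ are positive at $h$. By (1), $\bar x\notin F(Q_{jm})$. □

**5. Smooth problems with prescribed improper points.** Define intervals $I_u$, indexed by finite binary words $u$, starting from $I_\varnothing=[0,1]$. Cut $I_u$ into seven equal closed parts, and let $I_{u0}$ and $I_{u1}$ be the third and the fifth. The Cantor set

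$$\Delta=\bigcap_k\bigcup_{|u|=k}I_u$$

is identified with the space of binary sequences. The first $k$ digits of $x\in\Delta$ form the word $x|k$.

The curves below are staircases. Their treads run in a fixed direction outside $S\cup-S$, and their steps run almost along the boundary of $S$. The scales are chosen so that, seen from $x\in\Delta$, only the steps attached to the words $x|k$ are significant.

PROPOSITION 5. *Let $(\nu_k,h_k)\in\Omega$ with $\nu_k\ne0$ for $k\ge0$. Let $H$ be a set of binary words, and put $H_x=\{k\mid x|k\in H\}$ for $x\in\Delta$. There is a $C^\infty$ map $f:[0,1]\to Y$ such that:*

(a) *every point is efficient, and every point outside $\Delta$ is proper;*

(b) *$x\in\Delta$ is proper if no infinite subsequence of $(\nu_k)_{k\in H_x}$ converges to a point of $N$;*

(c) *$x\in\Delta$ is improper if some infinite subsequence of $(h_k)_{k\in H_x}$ converges in norm.*

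*Proof. The directions.* Since $Y\setminus\{0\}$ is connected, there is a unit vector $v\notin S\cup-S$. By separation and the density of $\Lambda^\#$, there are $\mu_{1},\mu_{-1}\in\Lambda^\#$ with $\mu_1(v)>0>\mu_{-1}(v)$. Call a pair $(\lambda,d)$ *admissible* if

$$\lambda\in\Lambda^\#,\quad\lambda(v)\ne0,\quad\lambda(d)\le0,\quad\mu_{\pm1}(d)\ge0,\quad\|d\|\le2.$$

Each $(\nu_k,h_k)$ is a limit of admissible pairs. To see this, choose $q\in Y$ with $\nu_k(q)>0$, and take

$$d=h_k-\varepsilon q,\qquad\lambda=(1-\eta)\nu_k+\eta\mu_1,$$

with first $\varepsilon>0$ and then $\eta>0$ small. The condition $\lambda(v)\ne0$ excludes at most one value of $\eta$.

For $u\in H$ of length $k$, choose an admissible pair $(\lambda_u,d_u)$ with $\rho(\lambda_u,\nu_k)+\|d_u-h_k\|\le2^{-k}$. For $u\notin H$, take $(\lambda_u,d_u)=(\mu_1,0)$. Define $\sigma_u=\pm1$ by $\sigma_u\lambda_u(v)<0$. Choose a decreasing sequence $\varepsilon_k>0$ with

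$$\varepsilon_k<|\mu_{\pm1}(v)|\quad\text{and}\quad\varepsilon_k<|\lambda_u(v)|\ \text{ for }|u|\le k.$$

*The curve.* Let $|u|=k$. The *step* $J_u$ is the seventh part of $I_u$ if $\sigma_u=1$, and the first part if $\sigma_u=-1$. The four parts other than $J_u,I_{u0},I_{u1}$ are *treads*. These five intervals are said to have level $k$. Put

$$r_0=1,\qquad a_k=8^{-k-2}r_k,\qquad r_{k+1}=8^{-k-2}\varepsilon_{k+1}a_k.$$

Then

$$2\sum_{i\ge j}2^ir_i\le\varepsilon_ja_{j-1}\quad(j\ge1),\tag{3}$$

$$4\sum_{i\ge k}2^ia_i+2\sum_{i>k}2^ir_i=o(r_k).\tag{4}$$

For each interval $G$, let $\beta_G\ge0$ be a smooth function of integral one supported in the interior of $G$, obtained by rescaling one fixed function. Define $f(0)=0$ and

$$f'=\sum_{k\ge0}\Big(a_k\sum_{G\text{ a tread of level }k}\beta_G\,v+r_k\sum_{|u|=k}\beta_{J_u}\sigma_ud_u\Big).$$

The $m$th derivative of the $k$th term is bounded by $C_mr_k7^{(k+1)(m+1)}$. Since $r_k$ decreases faster than any geometric sequence, $f$ is $C^\infty$.

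*The chords.* For $u\ne\varnothing$, let $\hat I_u$ be the union of $I_u$ and the two adjacent treads, which have level $|u|-1$. Put $\hat I_\varnothing=[0,1]$ and

$$Q_x=\{\mu_1,\mu_{-1}\}\cup\{\lambda_u\mid x\in\hat I_u\}.$$

We claim that for all $x,t\in[0,1]$,

$$\lambda(f(t)-f(x))\le0\quad\text{for some }\lambda\in Q_x.\tag{5}$$

Let $t\ne x$, let $I$ be the interval between them, and let $\tau$ be the sign of $t-x$. Integration gives

$$f(t)-f(x)=\tau\Big(av+\sum_ub_u\sigma_ud_u\Big),\qquad a\ge0,\quad0\le b_u\le r_{|u|}.$$

Suppose that $b_u>0$, $|u|=j$, and $I$ has a point outside $\hat I_u$. Then $j\ge1$ and $I$ contains a whole tread of level $j-1$. So $a\ge a_{j-1}$, and (3) gives

$$\sum_{|u'|\ge j}b_{u'}\|d_{u'}\|\le\varepsilon_ja.\tag{6}$$

If all $b_u$ vanish, then $\mu_{-\tau}$ satisfies (5). Otherwise let $u$ be a shortest word with $b_u>0$.

If $x\notin\hat I_u$, then (6) gives $f(t)-f(x)=\tau aw$ with $\|w-v\|\le\varepsilon_0$. Again $\mu_{-\tau}$ satisfies (5).

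Suppose $x\in\hat I_u$. The interval $I$ contains an interior point of $J_u$. Such a point lies outside $\hat I_{u'}$ whenever $u'\ne u$ and $|u'|\ge|u|$. Apply (6) to a shortest word $u'\ne u$ with $b_{u'}>0$, if there is one. Whether or not there is, we obtain

$$f(t)-f(x)=\tau\sigma_u(a\sigma_uw+b_ud_u),\qquad\|w-v\|\le\varepsilon_{|u|}.$$

On the vector in parentheses, $\lambda_u$ is nonpositive and $\mu_{\sigma_u}$ is nonnegative. One of these two functionals therefore satisfies (5). This proves the claim.

*The three assertions.* All members of $Q_x$ are strictly positive, so (5) shows that every $x$ is efficient. If $x\notin\Delta$, then $Q_x$ is finite, and $x$ is proper by Proposition 4. This is (a).

A point $x\in\Delta$ lies in no tread, so $x\in\hat I_u$ only when $u$ is an initial segment of $x$. Under the hypothesis of (b), the closure of $Q_x$ is therefore contained in $\Lambda^\#$. Proposition 4 applies again.

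For (c), let $t_k$ be the endpoint of $I_{x|k}$ belonging to $J_{x|k}$. By (4),

$$r_k^{-1}(f(t_k)-f(x))=d_{x|k}+o(1).$$

Thus any subsequential limit of $(h_k)_{k\in H_x}$ is a unit vector in $W(x)\cap S$. □

THEOREM 2. *For $Z\subset\Delta$ the following are equivalent:*

(a) *there is a $C^\infty$ map $f:[0,1]\to Y$ for which every point is efficient and $\Pr(f)=[0,1]\setminus Z$;*

(b) *$Z$ is a $G_\delta$, a $G_{\delta\sigma}$, or an analytic set, according as $S$ is of the first, second or third kind.*

*Proof.* Theorem 1 shows that (a) implies (b). For the converse we supply the data of Proposition 5.

*First kind.* Write $Z=\bigcap_mO_m$, where $\Delta=O_0\supset O_1\supset\cdots$ are open in $\Delta$. Let $m(u)$ be the largest $m\le|u|$ with $I_u\cap\Delta\subset O_m$. Let $H$ consist of the nonempty words at which $m(\cdot)$ is larger than at the parent word. Then

$$x\in Z\iff H_x\text{ is infinite}.\tag{7}$$

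Take $(\nu_k,h_k)$ constant, as Proposition 2 permits.

*Second kind.* Write $Z=\bigcup_{j\ge0}Z_j$ with each $Z_j$ a $G_\delta$, and choose $H^j$ for $Z_j$ as in (7). Since $N$ is not closed, there are $(\nu^j,h^j)\in\Omega$ with $\nu^j\ne0$ and $\nu^j\to\nu\in\Lambda^\#$. Enumerate the pairs of nonnegative integers, without repetition, as $(i(k),j(k))$ with $i(k)\le k$. Put

$$(\nu_k,h_k)=(\nu^{j(k)},h^{j(k)}).$$

Place a word $u$ of length $k$ in $H$ when $u|i(k)\in H^{j(k)}$.

If $x\in Z_j$, then $h_k=h^j$ for infinitely many $k\in H_x$, so $x$ is improper. If $x\notin Z$, then $j(k)$ takes each value only finitely often on $H_x$. The only possible subsequential limit of $(\nu_k)_{k\in H_x}$ is then $\nu$, so $x$ is proper.

*Third kind.* Call a subset of $\Omega$ *small* if its projection is contained in a $\sigma$-compact subset of $N$. The union of all small open subsets of $\Omega$ is small, by the Lindelöf property. Its complement $\Omega'$ is therefore nonempty, and no nonempty relatively open $U\subset\Omega'$ is small. In particular, the closure of the projection of each such $U$ meets $\Lambda^\#$.

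Define nonempty relatively open sets $U_w\subset\Omega'$, indexed by finite sequences $w$ of natural numbers, starting from $U_\varnothing=\Omega'$. Given $U_w$, choose $\xi_w\in\Lambda^\#$ in the closure of its projection. For each $n$, choose $U_{wn}\subset U_w$ of diameter at most $2^{-|w|}$, with projection lying within $2^{-n}$ of $\xi_w$. Finally choose $(\nu^w,h^w)\in U_w$ with $\nu^w\ne0$.

Since $Z$ is analytic, there is a tree $\mathcal T$ of pairs of sequences of equal length, the first binary, such that $x\in Z$ exactly when the tree

$$\mathcal T_x=\{w\mid(x|n,w)\in\mathcal T,\text{ where }n=|w|\}$$

has an infinite branch [12, §25]. List all finite sequences, without repetition, as $w_0,w_1,\dots$ with $n_k=|w_k|\le k$. Put $(\nu_k,h_k)=(\nu^{w_k},h^{w_k})$. Place a word $u$ of length $k$ in $H$ when $(u|n_k,w_k)\in\mathcal T$. Then $H_x=\{k\mid w_k\in\mathcal T_x\}$.

If $x\in Z$, the vectors $h^w$ along an infinite branch of $\mathcal T_x$ form a Cauchy sequence. So $x$ is improper.

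If $x\notin Z$, consider any infinite sequence of distinct nodes of $\mathcal T_x$. Some node $w$ is extended by infinitely many of them, while each child $wn$ is extended by only finitely many. Otherwise one could follow children indefinitely and obtain a branch. Along a subsequence, the corresponding functionals therefore converge to $\xi_w$. It follows that every subsequential limit of $(\nu_k)_{k\in H_x}$ lies in $\Lambda^\#$, and $x$ is proper. □

*Remark.* For cones of the second and third kinds, $C^\infty$ cannot be replaced by real analytic. If $f$ is nonconstant and real analytic near $[0,1]$, then $f-f(\bar x)$ has finitely many zeros in $[0,1]$, each of finite order. The normalized nonzero differences $f(x)-f(\bar x)$ thus form a relatively compact set. By Proposition 1, $\bar x$ is then proper exactly when, for some $m$,

$$\|f(x)-f(\bar x)\|\le m\operatorname{dist}(f(x)-f(\bar x),S)\qquad\forall x\in[0,1].$$

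Hence $\Pr(f)$ is an $F_\sigma$.

**6. Equivalent real problems.** The next definition places no monotonicity or convexity requirement on the real problems, and lets them depend on $f$ in any way. The value $-\infty$ allows additional constraints.

DEFINITION 3. A *scalarization* of (VMP) consists of a separable metrizable space $\Theta$ and a function $g:\Theta\times A\to[-\infty,\infty)$ such that

$$\bar x\in\Pr(f)\iff g(\theta,\bar x)=\max_{x\in A}g(\theta,x)>-\infty\ \text{ for some }\theta\in\Theta.$$

THEOREM 3. (a) *Every problem has a scalarization with $\Theta$ $\sigma$-compact and $g$ finite and continuous if and only if $S$ is of the first kind.*

(b) *Every problem has a scalarization with $\Theta$ Polish and $g$ finite and continuous if and only if $S$ is of the first or second kind.*

(c) *If $S$ is of the third kind, some $C^\infty$ problem on $[0,1]$ has no scalarization with $\Theta$ analytic, $g$ Borel and each $g(\theta,\cdot)$ upper semicontinuous.*

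*Proof.* For sufficiency in (a) and (b), use Proposition 4 with $\theta=(Q,z)$, $z\in f(A)$ and $g(\theta,x)=\varphi_Q(f(x)-z)$. In (a), let $Q$ run through the nonempty sets (2). In (b), let it run through all nonempty compact subsets of $\Lambda^\#$. These form a Polish space because $\Lambda^\#$ is a $G_\delta$ in $\Lambda$.

If $g$ is continuous, the pairs $(\theta,x)$ with $x$ optimal form a closed set. If in addition $\Theta$ is $\sigma$-compact, then $\Pr(f)$ is an $F_\sigma$. When $S$ is not of the first kind, Theorem 2 with $Z$ countable and dense in $\Delta$ gives a problem for which this fails. This completes (a).

For (c), take $Z$ analytic and not Borel in Theorem 2. By Souslin's theorem, $\Pr(f)$ is not analytic. Suppose there were a scalarization of the stated type. Composing with a continuous surjection, we may assume that $\Theta$ is Polish.

For real $r$, the set $\{(\theta,x)\mid g(\theta,x)\ge r\}$ is Borel and has compact sections. Its projection on $\Theta$ is Borel by Novikov's theorem [12, §28]. Thus $\theta\mapsto\max_xg(\theta,x)$ is Borel, and so is the set of pairs $(\theta,x)$ at which a finite maximum is attained. Its projection $\Pr(f)$ is analytic, a contradiction. This proves (c) and the necessity in (b). □

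For instance, no Borel choice of parameters $(\lambda,\alpha,z)\in\Lambda\times R\times Y$ in the functions $\lambda(y-z)-\alpha\|y-z\|$ describes the proper points of the problem in (c). Some restriction on $\Theta$ is needed in (c), since Proposition 4 always gives a scalarization when the parameter space is unrestricted.

**7. Concave problems.** Call (VMP) *concave* if $A$ is a compact metrizable convex subset of a locally convex space and $f$ is continuous and concave with respect to $S$. We use the following theorem of Kaufman [11]: every nonreflexive separable Banach space has an equivalent norm whose norm-attaining functionals do not form a norm Borel set.

THEOREM 4. *The set $\Pr(f)$ is Borel for every concave problem if and only if $N$ is Borel. This holds for every cone $S$ in $Y$ if and only if $Y$ is reflexive.*

*Proof.* Let $K(x)$ be the set of $\lambda\in\Lambda$ for which $x$ maximizes $\lambda f$. This multifunction has closed graph, so it is a Borel map from $A$ to $\mathcal K$. In a concave problem, $W(x)$ is a closed convex cone whose polar is generated by $K(x)$. By the bipolar theorem, $x$ is proper exactly when the members of $K(x)$ have no common zero in $S\setminus\{0\}$. Proposition 3 now gives

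$$x\in\Pr(f)\iff c(K(x))\in\Lambda^\#\iff K(x)\cap\Lambda^\#\ne\varnothing.\tag{8}$$

So $\Pr(f)$ is Borel if $N$ is.

Suppose $N$ is not Borel. Fix $e\in S\setminus\{0\}$ and put $\Lambda_m=\{\lambda\in\Lambda\mid\lambda(e)\ge1/m\}$. These compact sets cover $\Lambda^\#$, so $\Lambda^\#\cap\Lambda_m$ is not Borel for some $m$. Consider the concave problem

$$A=[-m-1,m+1]^{\mathbb N},\qquad f(x)=\sum_n2^{-n}(2x_ny_n-x_n^2e).$$

The map $\iota(\lambda)=(\lambda(y_n)/\lambda(e))_n$ is continuous from $\Lambda_m$ into $[-m,m]^{\mathbb N}$. For $\mu\in\Lambda^\#$, the function $\mu f$ is a sum of strictly concave functions of the separate coordinates. It is maximized at $\iota(\lambda)$ exactly when $\mu(y_n)/\mu(e)=\lambda(y_n)/\lambda(e)$ for all $n$, that is, when $\mu$ is a positive multiple of $\lambda$. By (8),

$$\iota^{-1}(\Pr(f))=\Lambda^\#\cap\Lambda_m.$$

Hence $\Pr(f)$ is not Borel.

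Let $Y$ be reflexive, and fix $\lambda_0\in\Lambda^\#$. The sets $B_j=\{s\in S\mid\lambda_0(s)=1,\ \|s\|\le j\}$ are weakly compact. So $\lambda\in\Lambda$ belongs to $N$ exactly when $\inf_{B_j}\lambda=0$ for some nonempty $B_j$. Each infimum is upper semicontinuous in $\lambda$, and $N$ is Borel.

If $Y$ is not reflexive, write $Y=R\oplus X$. Give $X$ Kaufman's norm, and take $S=\{(t,x)\mid t\ge\|x\|\}$. For $g\in X^*$ put $\lambda_g(t,x)=\|g\|t-g(x)$. The map $g\mapsto\lambda_g/(1+\|\lambda_g\|)$ is continuous from $X^*$, with its norm, into $\Lambda$. The inverse image of $N$ is the set of norm-attaining functionals. Hence $N$ is not Borel. □

If $S$ has a weakly compact base $B$, then $\Lambda^\#=\bigcup_m\{\lambda\in\Lambda\mid\lambda\ge1/m\text{ on }B\}$ is $\sigma$-compact. By (8), every concave problem then has an $F_\sigma$ set of proper points. For the cones of Example 2, giving up concavity thus leads from $F_\sigma$ sets all the way to non-Borel ones.

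**8. Conclusion.** For continuous problems on compact metric spaces with values in a separable Banach space, Borwein's characterization by real maximizations extends beyond concavity, with a continuous family over a Polish parameter space, exactly for cones of the first two kinds. For the remaining cones, including the positive cone of $L_2[0,1]$ and some cones covered by his theorem, the obstruction already occurs for smooth functions of one variable. Their proper points need not form an analytic set, so no condition of the form "there is a parameter $\theta$ in a Polish space such that $(\theta,x)$ satisfies a Borel relation" can describe them.

## REFERENCES

[1] H. P. BENSON, *An improved definition of proper efficiency for vector maximization with respect to cones*, J. Math. Anal. Appl., 71 (1979), pp. 232–241.

[2] J. BORWEIN, *Proper efficient points for maximizations with respect to cones*, SIAM J. Control Optim., 15 (1977), pp. 57–63.

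[3] J. P. R. CHRISTENSEN, *Topology and Borel Structure*, North-Holland, Amsterdam, 1974.

[4] J. P. DAUER AND R. J. GALLAGHER, *Positive proper efficient points and related cone results in vector optimization theory*, SIAM J. Control Optim., 28 (1990), pp. 158–172.

[5] F. GARCÍA-CASTAÑO, C. GÜNTHER, M. A. MELGUIZO-PADIAL AND C. TAMMER, *Symmetric and non-symmetric cone separation via Bishop–Phelps cones in normed spaces*, arXiv:2503.10184.

[6] C. GÜNTHER, B. KHAZAYEL AND C. TAMMER, *Nonlinear strict cone separation theorems in real normed spaces*, arXiv:2303.06392.

[7] M. I. HENIG, *Proper efficiency with respect to cones*, J. Optim. Theory Appl., 36 (1982), pp. 387–407.

[8] J. JAHN, *A characterization of properly minimal elements of a set*, SIAM J. Control Optim., 23 (1985), pp. 649–656.

[9] J. E. JAYNE AND C. A. ROGERS, *The extremal structure of convex sets*, J. Funct. Anal., 26 (1977), pp. 251–288.

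[10] R. KASIMBEYLI, *A nonlinear cone separation theorem and scalarization in nonconvex vector optimization*, SIAM J. Optim., 20 (2010), pp. 1591–1619.

[11] R. KAUFMAN, *Topics on analytic sets*, Fund. Math., 139 (1991), pp. 215–229.

[12] A. S. KECHRIS, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[13] R. R. PHELPS, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.

[14] D. B. ROKHLIN, *The Kreps–Yan theorem for $L^\infty$*, arXiv:math/0412551.

[15] A. ZAFFARONI, *Degrees of efficiency and degrees of minimality*, SIAM J. Control Optim., 42 (2003), pp. 1071–1086.
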